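\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Rf}{\mathcal{R}}
\newcommand{\col}{\operatorname{col}}
\newenvironment{pf}{\noindent\textbf{Proof}. }{\hfill\rule{4pt}{8pt}\medskip}

\begin{document}
\title{Coordination of Heterogeneous Nonminimum-Phase Nonlinear Multi-Agent Systems with Exact Common Behaviors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\bf Abstract} This paper asks whether heterogeneous nonlinear agents with unstable zero dynamics can agree exactly on an output that follows an input-driven leader. The agents are square MIMO systems in normal form. Their zero dynamics are known, real analytic, and uniformly hyperbolic over the range of the leader, whose output is bounded together with enough of its derivatives. We prove that every finite group of such agents has a common finite-dimensional behavior, which all of them can produce exactly with bounded states, and which reproduces the leader within $\varepsilon$ after a delay $O(\log(1/\varepsilon))$. No condition relating different agents is needed. If each agent is controllable and measures its own state, a sampled-data protocol over any leader-rooted digraph makes all outputs identical in finite time, from arbitrary initial states. For controllable agents whose zero dynamics are linear in the internal state, hyperbolicity is also necessary. Examples show that the logarithmic order is optimal and that analyticity cannot be weakened to infinite differentiability.

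\section{Introduction}

Heterogeneous agents can agree on an output only if they have some behavior in common. For autonomous leaders, internal model theory describes this behavior and shows how to reach it \cite{wieland,imc}. A leader that is commanded on line is not autonomous. Much is known about estimating such a leader through a network \cite{li,aldana}, but an exact estimate helps only if the followers can reproduce it.

Tang \cite{tang} formulated this question as a cooperative version of the model matching problem \cite{dbi}. He solved it for single-output agents with zero dynamics $\dot z_i=A_iz_i+f_i(x_i)$, where every $A_i$ is Hurwitz. He left MIMO agents and more general graphs for future work, and pointed to the open problem of constructing the behavior itself, called the abstraction in hierarchical control. The abstractions of \cite{girard,niu} guarantee a bounded output error, which need not vanish.

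The choice of behavior becomes the main difficulty once the zero dynamics are unstable. A linear behavior must contain the unstable zeros of a linear plant that matches it \cite{antsaklis}, even if nonlinear controllers are allowed \cite{miller}. Obstructions for nonlinear plants are given in \cite{grizzle}. For linear single-output agents one can take a common multiple of their zero polynomials. We know of no nonlinear counterpart of this construction. Stable inversion \cite{dcp} is exact but uses the whole future of the reference. With finite preview \cite{zou}, each agent makes its own error, and the outputs do not agree. One may instead regard the group as a single system driven by the common output, but this system need not be controllable or stabilizable, even when every agent is.

This paper constructs the common behavior. Its contributions are as follows.
\begin{itemize}
\item Any finite group of MIMO agents with analytic, uniformly hyperbolic zero dynamics has an exact common behavior that is $\varepsilon$-close to a bounded prescribed one and uses a window of length $O(\log(1/\varepsilon))$ (Theorem~\ref{thm:main}). For motion between waypoints in $\R^p$, an abstraction with $2p+1$ state variables serves any number of agents (Corollary~\ref{cor}).
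\item Individually controllable agents reach this behavior globally and in finite time over any leader-rooted digraph (Theorem~\ref{thm:dist}). For controllable analytic agents of the form in \cite{tang}, the Hurwitz condition is replaced by a necessary and sufficient one: no $A_i$ has an eigenvalue on the imaginary axis (Theorem~\ref{thm:iff}).
\item The problem does not reduce to its single-agent version. Two almost identical agents can need an arbitrarily large multiple of the delay that each needs alone, and for two $C^\infty$ agents no delay may suffice (Theorem~\ref{thm:lower}).
\end{itemize}

Several tools are borrowed. Adjusting an output so that the zero dynamics meet boundary conditions is the method of \cite{ghz} for a single transition of one plant. Shadowing was applied to hyperbolic control systems in \cite{cd}. Moving a system to make its linearization controllable is Coron's return method \cite{coron}; see also \cite{sontag}. Our quantitative version adapts the deterministic Norris lemma of \cite{hp}. The step that removes all joint controllability hypotheses is Lemma~\ref{lem:orbit}.

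Section 2 states the problem. Section 3 constructs the behavior, and Section 4 the protocol. Section 5 gives the examples, and Section 6 concludes.

\section{Preliminaries and Problem Formulation}

\subsection{Graphs and orbits of analytic systems}

The communication digraph has nodes $0,\dots,N$, where $0$ is the leader. An edge $(j,i)$ means that $i$ receives from $j$. The digraph is \emph{rooted} if there is a directed path from $0$ to every other node. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_{C^k}$ for the largest supremum norm of the derivatives of order $0,\dots,k$.

Consider $\dot\xi=F(\xi)+Gu$, where $F$ is real analytic and $G$ has constant columns $G_1,\dots,G_p$. Let $L(\xi)$ be the span at $\xi$ of the Lie algebra generated by these fields. Its dimension is lower semicontinuous. Let $L_0(\xi)$ be the span of the brackets $[X_1,[\dots,[X_\ell,G_j]\dots]]$ with $\ell\ge0$ and $X_i\in\{F,G_1,\dots,G_p\}$. We use the following standard facts \cite{sj,jurdjevic}.
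\begin{itemize}
\item[(O1)] The state space is partitioned into connected immersed submanifolds, the \emph{orbits}, whose tangent spaces are $L(\xi)$. Each trajectory stays in one orbit.
\item[(O2)] We have $L=L_0+\R F$, and $\dim L_0$ is constant on each orbit. Hence $L_0=L$ on an orbit containing a zero of $F$.
\item[(O3)] If $L(\xi)$ is the whole space, the set reachable from $\xi$ in time at most $1$ has nonempty interior.
\end{itemize}

The topology of an orbit may be finer than the Euclidean one, so we also need uniform charts. Suppose $\dim L$ is constant on a compact set. At each point $\xi$ of the set, composing the flows of brackets that form a basis of $L(\xi)$ embeds a closed ball into the orbit. By compactness, the radius, the derivative bounds and the bi-Lipschitz constants of these charts can be chosen independently of $\xi$. Their boundaries are therefore at distance greater than some $\rho_0>0$ from their centers. This gives:
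\begin{itemize}
\item[(O4)] A curve that starts at such a point $\xi$, is continuous in the orbit, and stays within distance $\rho_0$ of $\xi$, remains in the chart at $\xi$.
\end{itemize}

\subsection{Problem formulation}

The agents are
\begin{equation}\label{plant}
\dot z_i=q_i(z_i,x_i),\qquad y_i^{(r)}=g_i(z_i,x_i)+b_i(z_i,x_i)u_i,\qquad i=1,\dots,N,
\end{equation}
where $z_i\in\R^{n_i}$, $u_i,y_i\in\R^p$ and $x_i=\col(y_i,\dots,y_i^{(r-1)})$. The map $q_i$ is real analytic, $g_i$ and $b_i$ are smooth, and $b_i$ is invertible. Different vector relative degrees are brought to the common value $r$ by adding integrators at the inputs. Agent $i$ measures $(z_i,x_i)$, so we may regard $y_i^{(r)}$ as its input.

For a signal $y$, write $Jy=\col(y,\dots,y^{(r-1)})$. The model and the input of the leader are not used. We assume only that its output belongs to
\[
\Rf=\{y_0\in C^{r+1}(\R,\R^p):\ Jy_0(t)\in\X_0,\ |y_0^{(r)}(t)|\le l,\ |y_0^{(r+1)}(t)|\le l\ \text{ for all }t\},
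\]
where $l>0$ and $\X_0$ is a compact convex set containing $0$.

The problem is the following. \emph{Given $\Rf$ and $\varepsilon>0$, find a delay $T\ge0$ and causal control laws such that, for every $y_0\in\Rf$ and all initial states of the agents, their states and inputs are bounded on $[0,\infty)$ and}
\begin{equation}\label{goal}
\lim_{t\to\infty}\big(x_i(t)-x_j(t)\big)=0,\qquad \limsup_{t\to\infty}|x_i(t)-Jy_0(t-T)|\le\varepsilon\qquad\text{for all }i,j.
\end{equation}
We call this \emph{$(\varepsilon,T)$-coordination}. The agreement among the agents is exact. Theorem~\ref{thm:lower} shows that the tolerance and the delay relative to the leader cannot be removed in general. Causality means that the inputs up to time $t$ are determined by the initial states and by $y_0$ up to time $t$. Our control laws will be distributed, and our negative results also cover centralized ones.

\begin{assumption}\label{ass:hyp}
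There are a compact convex set $\X$ containing $\X_0$ in its interior, compact convex sets $\Omega_i\subset\R^{n_i}$, and symmetric matrices $P_i$, such that for each $i$:
\begin{itemize}
\item[(a)] $P_i\,\partial_zq_i+(\partial_zq_i)^\top P_i$ is negative definite on $\Omega_i\times\X$;
\item[(b)] for every continuous $x:\R\to\X$, the equation $\dot z_i=q_i(z_i,x(t))$ has a solution that stays in the interior of $\Omega_i$ for all $t\in\R$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{ass:ctrl}
Each agent \eqref{plant} can be steered from any state to any other in finite time by a bounded input.
\end{assumption}

\begin{assumption}\label{ass:graph}
The digraph is rooted, and the nodes have a common clock.
\end{assumption}

\begin{remark}\label{rem:hyp}
The matrix $P_i$ may be indefinite or negative definite, so Assumption~\ref{ass:hyp} expresses uniform hyperbolicity and does not require stability. It holds for every $\X_0$ if $q_i=A_iz_i+f_i(x_i)$ and $A_i$ has no eigenvalue on the imaginary axis. Indeed, Lyapunov equations on the stable and unstable subspaces give $P_i$, and the Green's function gives (b) with a large ball $\Omega_i$. For general $q_i$, the contraction principle shows that it holds for small $\X_0$ whenever $q_i(\cdot,0)$ has a hyperbolic equilibrium.

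An agent may also have further measured states that enter only $g_i$ and $b_i$ and stay bounded whenever $(z_i,x_i)$ does. Such states can be ignored. In particular, the Hurwitz zero dynamics of \cite{tang}, when measured, need be neither analytic nor controllable.
\end{remark}

\section{Common Behavior Design}

Only Assumption~\ref{ass:hyp} is used in this section. Agents with the same output $y$ obey the stacked system
\begin{equation}\label{stack}
\dot z=q(z,x),\qquad x=Jy,\qquad y^{(r)}=u,
\end{equation}
where $z=\col(z_1,\dots,z_N)$ and $q=\col(q_1,\dots,q_N)$. We write it as $\dot\xi=F(\xi)+Gu$ with $\xi=(z,x)$, and put $\Omega=\prod_i\Omega_i$ and $P=\operatorname{diag}(P_i)$. Positive constants $c,C$ may change from line to line. They do not depend on $\varepsilon$, on the small parameters derived from it, or on the reference.

Let $\Y$ be the set of signals $y:\R\to\R^p$ such that $Jy$ is Lipschitz with values in $\X$ and $|y^{(r)}|\le l+1$ almost everywhere. With locally uniform convergence of $Jy$, it is a compact convex metrizable space. The shifts $\sigma^ty=y(\cdot+t)$ form a continuous flow on it. The first lemma collects familiar properties of stable inversion.

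\begin{lemma}\label{lem:inv}
For each $y\in\Y$, the equation $\dot z=q(z,Jy)$ has exactly one solution $z[y]:\R\to\Omega$. There is $\alpha>0$ such that, for $y,y'\in\Y$ and $\tau\ge1$,
\begin{equation}\label{fade}
|z[y](0)-z[y'](0)|\le Ce^{-\alpha\tau}+C\max_{|t|\le\tau}|Jy(t)-Jy'(t)|.
\end{equation}
\end{lemma}
\begin{pf}
Existence is assumed. Let $\Delta$ be the difference of two solutions in $\Omega$, for $y$ and $y'$. Convexity and Assumption~\ref{ass:hyp}(a) give $\mu>0$ such that
\[
\tfrac{d}{dt}\Delta^\top P\Delta\le-\mu|\Delta|^2+C|Jy-Jy'|^2.
\]
Choose $\alpha>0$ with $4\alpha\|P\|\le\mu$. Multiplying by $e^{-2\alpha|t|}$ and integrating by parts gives
\[
\frac\mu2\int_{-\tau}^{\tau}e^{-2\alpha|t|}|\Delta|^2dt\le Ce^{-2\alpha\tau}+C\max_{|t|\le\tau}|Jy-Jy'|^2.
\]
Gronwall's inequality on $[-1,0]$ yields \eqref{fade}. Uniqueness follows by taking $y=y'$ and $\tau\to\infty$.
\end{pf}

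Define
\[
\Sigma(y)=\big(z[y](0),Jy(0)\big),\qquad K=\Sigma(\Y).
\]
The map $\Sigma$ is continuous, and $t\mapsto\Sigma(\sigma^ty)$ solves \eqref{stack}. The set $K$ is compact, with its $z$-projection in the interior of $\Omega$. The point $\Sigma(0)$ is a zero of $F$.

The matrix $P$ is nonsingular by Assumption~\ref{ass:hyp}(a), and $\delta^\top P\delta$ has a uniformly negative definite derivative along the variational equation $\dot\delta=\partial_zq(z[y],Jy)\delta$. By the quadratic-form criterion \cite[Lecture 7]{coppel}, this equation has an exponential dichotomy on $\R$, with constants independent of $y$. Its stable and unstable subspaces $E^s(y)$ and $E^u(y)$ at time $0$ are consequently continuous in $y$.

The agents may be tied together by hidden relations, as happens when two of them contain the same subsystem. The orbits of \eqref{stack} may then be proper submanifolds of varying dimension. The next lemma shows that only one of them matters.

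\begin{lemma}\label{lem:orbit}
The set $K$ is contained in the orbit $O$ through $\Sigma(0)$, and is compact in the topology of $O$.
\end{lemma}
\begin{pf}
A \emph{minimal set} is a nonempty compact shift-invariant subset of $\Y$ with no proper subset of this kind. Every nonempty compact invariant set contains one. A semicontinuous shift-invariant function is constant on a minimal set.

{\bf Step 1}: Let $y$ belong to a minimal set $\mathcal M$, let $y'\in\Y$, and put $y_\theta=y+\theta(y'-y)$. We show that, for small $\theta\ge0$, $\Sigma(y_\theta)$ is a continuous curve in the orbit through $\Sigma(y)$.

By (O1), $\dim L$ is constant on $\Sigma(\mathcal M)$, so $L$ is continuous there. The integrator chain is controllable, so $L$ projects onto the $x$-space. Hence
\[
V=\{\delta:(\delta,0)\in L\}
\]
is a continuous bundle over $\mathcal M$. By (O1), it is invariant under the variational equation. The dimensions of $V\cap E^s$ and $V\cap E^u$ are upper semicontinuous and invariant, hence constant on $\mathcal M$. Take a complement of $V\cap E^s$ in one fiber of $V$. Under the forward variational flow its directions approach $E^u$. Passing to a limit point in $\mathcal M$ gives $\dim(V\cap E^u)\ge\dim V-\dim(V\cap E^s)$. Therefore
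\begin{equation}\label{split}
V=(V\cap E^s)\oplus(V\cap E^u)\quad\text{on }\mathcal M.
\end{equation}

For $k\in\mathbb Z$, let $V_k=V(\sigma^ky)$. Near $\Sigma(\sigma^ky)$, use as coordinates on the orbit the vector $x$ and the orthogonal projection $\zeta$ of $z-z[y](k)$ onto $V_k$. These charts are uniform in $k$. Start at time $k$ from the point with coordinates $(\zeta,Jy_\theta(k))$, and apply the input $y_\theta^{(r)}$. By (O1) and (O4), for small $(\zeta,\theta)$ the state at time $k+1$ lies in the next chart. Write its coordinates as $(\Phi_k(\zeta,\theta),Jy_\theta(k+1))$.

The maps $\Phi_k$ have uniform $C^2$ bounds, $\Phi_k(0,0)=0$, and $\partial_\zeta\Phi_k(0,0)$ is the variational flow from $V_k$ to $V_{k+1}$. By \eqref{split} and the dichotomy, the operator
\[
(\zeta_k)\longmapsto\big(\zeta_{k+1}-\partial_\zeta\Phi_k(0,0)\zeta_k\big)
\]
is invertible on bounded sequences with $\zeta_k\in V_k$. The implicit function theorem gives a bounded solution of $\zeta_{k+1}=\Phi_k(\zeta_k,\theta)$, continuous in $\theta$ and zero at $\theta=0$. It defines a complete trajectory in the orbit with output $y_\theta$. For small $\theta$ its $z$-component stays in $\Omega$, so it equals $z[y_\theta]$. This proves the claim.

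{\bf Step 2}: We show that $\dim L\ge\dim O$ on $K$. The signals at which $\dim L(\Sigma(y))$ is smallest form a compact invariant set $\Y_*$. The function $\sup_t|y(t)|$ is lower semicontinuous and invariant. Its minimizers on $\Y_*$ thus form a nonempty compact invariant set, and one of them, say $y$, belongs to a minimal set. Step 1 with $y'=0$ shows that $(1-\theta)y\in\Y_*$ for small $\theta>0$. Hence $y=0$, as required.

{\bf Step 3}: Let $y,y'\in\Y$ be periodic with integer periods. Every point of the segment between them is periodic, so it belongs to a minimal set. Applying Step 1 at each point, towards both ends, shows that $\Sigma$ maps the segment to a continuous curve in one orbit. Taking $y'=0$ shows that this orbit is $O$.

These periodic signals are dense in $\Y$. To see this, multiply a given signal by a constant slightly below $1$ and by a slowly varying cutoff, and repeat the result periodically. It stays in $\Y$ because $\X$ is convex with $0$ in its interior. Lower semicontinuity now gives $\dim L\le\dim O$ on $K$. Thus $\dim L$ is constant on $K$, and (O4) applies to $K$.

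Cover $\Y$ by finitely many convex relatively open sets whose images under $\Sigma$ have diameter less than $\rho_0$. In one such set, fix a signal $y$ with integer period. By (O4), all signals of the set with integer period are mapped into the chart at $\Sigma(y)$. The chart is compact, so by density the whole set is mapped into it. Hence $K$ is a closed subset of a finite union of compact charts of $O$.
\end{pf}

We next make the system locally controllable inside an orbit by adding a small oscillation. Fix an integer $\Lambda\ge(1+6\sqrt p)^2$, and define $W=\col(W_1,\dots,W_p)$ by
\[
W_j(t)=\sum_{k\ge1,\ k\equiv j\ (\mathrm{mod}\ p)}\Lambda^{-k/2}\cos(2\pi\Lambda^kt).
\]
Let $W^n$ be the partial sum over $k\le n$. These functions are bounded by $1$ and uniformly H\"older with exponent $1/2$. Moreover, for every $b\in\R^p$ and every closed interval $I'$ of length $\tau\le1$,
\begin{equation}\label{rough}
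\max_{I'}b^\top W-\min_{I'}b^\top W\ge c|b|\tau^{1/2}.
\end{equation}
To check this, let $|b|=1$ and choose $j$ with $|b_j|\ge p^{-1/2}$. Take the least $k\ge1$ with $k\equiv j$ and $\Lambda^{-k}\le\tau$, so that $\Lambda^{-k}\ge\Lambda^{-p}\tau$. Between two consecutive extrema of the $k$th cosine in $I'$, the $k$th term of $b^\top W$ changes by at least $2p^{-1/2}\Lambda^{-k/2}$. All other terms together change by at most $(\pi+2)\Lambda^{-k/2}/(\sqrt\Lambda-1)\le p^{-1/2}\Lambda^{-k/2}$.

\begin{lemma}\label{lem:steer}
Let $\dot\xi=F(\xi)+Gu$ be any system as in Section 2.1, $O$ an orbit containing a zero of $F$, and $K$ a compact subset of $O$. There is $\kappa\ge1$ such that the following holds for all small $s>0$ and all $n\ge n_0(s)$. Let $\xi:[0,1]\to K$ be a trajectory with input
\[
u=\bar u+sW^n,\qquad\|\bar u\|_{C^1}\le l+1,
\]
and let $\xi^-,\xi^+\in K$ satisfy $\rho:=|\xi^--\xi(0)|+|\xi^+-\xi(1)|\le s^{2\kappa}$. Then there is $\nu$, supported in $[1/4,3/4]$ and with $\|\nu\|_{C^1}\le s^{-\kappa}\rho$, such that $u+\nu$ steers $\xi^-$ to $\xi^+$ in time $1$. If the data are smooth in time and in finitely many parameters, so is $\nu$.
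\end{lemma}
\begin{pf}
Put $\mathcal T=L(\xi(1))$ and $I=[1/3,2/3]$. For $\beta\in\mathcal T$, let $\lambda_\beta$ solve $\dot\lambda=-DF(\xi(t))^\top\lambda$ with $\lambda(1)=\beta$. By (O2) and compactness, there is $\ell$ such that the fields obtained from the $G_j$ by at most $\ell$ brackets with $F,G_1,\dots,G_p$ span $L$ on $K$. Put $a=2\cdot12^\ell$, and choose $n_0(s)$ so that $\|W-W^n\|_{C^0}\le s^a$ for $n\ge n_0(s)$.

{\bf Step 1}: We claim that $\max_I|G^\top\lambda_\beta|>s^a$ when $|\beta|=1$. For a vector field $X$, put $\varphi_X(t)=\lambda_\beta(t)^\top X(\xi(t))$. Then
\begin{equation}\label{bracket}
\dot\varphi_X=\varphi_{[F,X]}+\sum_ju_j\varphi_{[G_j,X]}.
\end{equation}
For the finitely many fields concerned, the functions $\varphi_X$ are uniformly bounded and Lipschitz, and the $\dot\varphi_X$ are uniformly H\"older with exponent $1/2$.

Suppose that $|\varphi_X|\le\eta=s^{a'}$ on $I$, where $24\le a'\le a$. Difference quotients with step $\eta^{2/3}$ give $|\dot\varphi_X|\le C\eta^{1/3}$ on $I$. Fix $t_0\in I$, and let $b$ have components $\varphi_{[G_j,X]}(t_0)$. On a subinterval of $I$ of length $\tau=\eta^{1/3}$ containing $t_0$, equation \eqref{bracket} reads
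\[
\dot\varphi_X(t)=\text{constant}+s\,b^\top W(t)+O(\tau).
\]
By \eqref{rough}, $s|b|\tau^{1/2}\le C\tau$. Using \eqref{bracket} once more, we obtain on $I$
\[
|\varphi_{[G_j,X]}|,\ |\varphi_{[F,X]}|\le Cs^{a'/6-1}\le s^{a'/12}.
\]

If the claim failed, at most $\ell$ applications of this estimate would give $|\varphi_X|\le s^2$ on $I$ for all the spanning fields. But the linearized flow is bounded and maps $L(\xi(t))$ onto $\mathcal T$. So the projection of $\lambda_\beta(t)$ onto $L(\xi(t))$ has norm at least $c$. For small $s$ this is a contradiction.

{\bf Step 2}: Fix a smooth $\chi_0\ge0$ supported in $[1/4,3/4]$ and equal to $1$ on $I$. Put $\nu_\beta=\chi_0G^\top\lambda_\beta$, and let $E(\beta)$ be the state reached from $\xi^-$ under $u+\nu_\beta$. Let $\Pi$ be the orthogonal projection onto $\mathcal T$, and put $\Psi(\beta)=\Pi(E(\beta)-\xi^+)$. Then
\[
|\Psi(0)|\le C\rho,\qquad\|D\Psi(\beta)-\Gamma\|\le C(\rho+|\beta|),
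\]
where $\Gamma$ is the symmetric operator on $\mathcal T$ with $\beta^\top\Gamma\beta=\int_0^1\chi_0|G^\top\lambda_\beta|^2dt$. Step 1 and the Lipschitz bound on $\lambda_\beta$ give $\Gamma\ge cs^{3a}$.

Take $\kappa=3a+1$. For small $s$, the map $\beta\mapsto\beta-\Gamma^{-1}\Psi(\beta)$ is a contraction of a ball whose radius is a small constant times $s^{3a}$. Its fixed point satisfies $|\beta|\le Cs^{-3a}\rho$, which gives the bound on $\nu=\nu_\beta$.

On a compact subset of $O$, the orbit topology and the Euclidean topology agree. By continuous dependence for the system restricted to $O$, both $E(\beta)$ and $\xi^+$ therefore tend to $\xi(1)$ in $O$, uniformly as $s\to0$. The projection $\Pi$ is injective on a neighborhood of $\xi(1)$ in $O$ of uniform size. Thus $\Psi(\beta)=0$ implies $E(\beta)=\xi^+$. Smooth dependence follows from the implicit function theorem.
\end{pf}

We can now prove the main theorem.

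\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:hyp} hold. For every small $\varepsilon>0$ there are an integer $M\le C\log(1/\varepsilon)$, a sampling step $h$ with $1/h\in\mathbb N$, and a map that assigns to each $y_0\in\Rf$ smooth signals $y^*,z_1^*,\dots,z_N^*$ on $\R$ with the following properties.
\begin{itemize}
\item[(a)] $\dot z_i^*=q_i(z_i^*,Jy^*)$ and $|z_i^*|\le C$ for all $i$.
\item[(b)] $|Jy^*-Jy_0|+|y^{*(r)}-y_0^{(r)}|\le\varepsilon$ at all times.
\item[(c)] On $[k,k+1]$, $k\in\mathbb Z$, these signals are smooth functions of $t-k$ and of the samples $y_0(k+jh)$ with $j\in\mathbb Z$, $|jh|\le M$. The functions do not depend on $k$.
\end{itemize}
\end{theorem}
\begin{pf}
Let $s$ be a small fixed multiple of $\varepsilon$, and let $h=1/\lceil1/s\rceil$. By Lemma~\ref{lem:orbit}, we can apply Lemma~\ref{lem:steer} to \eqref{stack} and $K=\Sigma(\Y)$. Fix any $n\ge n_0(s)$. Let $d$ be the $1$-periodic trigonometric polynomial with mean zero and $d^{(r)}=sW^n$. Then $\|d\|_{C^r}\le s$.

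{\bf Step 1}: We replace $y_0$ by a function of its samples. Let $B$ be the convolution of the cardinal B-spline of degree $r+1$ with a smooth, compactly supported probability density. Put
\[
\bar y(t)=\sum_jy_0(jh)B(t/h-j).
\]
By the differentiation formula for B-splines, for $0\le i\le r+1$ the vector $\bar y^{(i)}(t)$ is a convex combination of $i$th difference quotients of $y_0$. It is thus an average of $y_0^{(i)}$ over $[t-Ch,t+Ch]$. Hence $\|\bar y-y_0\|_{C^r}\le Ch$ and $\|\bar y^{(r)}\|_{C^1}\le l$.

{\bf Step 2}: We choose the states at integer times. Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For a large integer $m$, put
\[
y^{[k]}(t)=\chi\Big(\frac{t-k}m\Big)\bar y(t)+d(t),\qquad\xi_k=\Sigma(\sigma^ky^{[k]}).
\]
Since $\X_0$ is convex and contains $0$, the vector $Jy^{[k]}(t)$ is within $C(s+1/m)$ of $\X_0$. Likewise, the $r$th derivative is bounded by $l+C(s+1/m)$. So $y^{[k]}\in\Y$ and $\xi_k\in K$.

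{\bf Step 3}: We connect these states exactly. On $[k,k+1]$, the trajectory $\Sigma(\sigma^ty^{[k]})$ lies in $K$, starts at $\xi_k$, and has input $\bar y^{(r)}+sW^n$. The signals $y^{[k]}$ and $y^{[k+1]}$ agree within distance $m-1$ of $k+1$. By \eqref{fade}, this trajectory ends within $Ce^{-\alpha m}$ of $\xi_{k+1}$. Choose $m=\lceil C'\log(1/\varepsilon)\rceil$ with $C'$ so large that this distance is less than $s^{2\kappa}$.

Lemma~\ref{lem:steer} gives a correction $\nu_k$, with $\|\nu_k\|_{C^1}\le s$, that steers $\xi_k$ to $\xi_{k+1}$. The corrections vanish near the integers. The pieces therefore join into a smooth trajectory $(z^*,Jy^*)$ of \eqref{stack}, which stays within $Cs$ of $K$. This proves (a).

Since $Jy^*=J(\bar y+d)$ at the integers, we have $\|y^*-\bar y-d\|_{C^r}\le s$. Hence $\|y^*-y_0\|_{C^r}\le Cs$, which gives (b).

The piece on $[k,k+1]$ uses only $y^{[k]}$ and $y^{[k+1]}$, and so only samples within $M=2m+2$ of $k$. All steps commute with integer shifts, and they remain valid for sample vectors near the admissible ones. The solution $z[y^{[k]}]$ is smooth in the samples, by the dichotomy and the implicit function theorem in the space of bounded $C^1$ functions with bounded derivative. The correction is smooth by Lemma~\ref{lem:steer}. This proves (c).
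\end{pf}

After a delay of $M$, property (c) describes a causal finite-dimensional system. Its state is a clock and a shift register, its input is the stream of samples, and its output is $y^*$. The state and the input that each agent needs in order to produce $y^*$ are functions of the state of this system. For motion between waypoints, the register can be replaced by two vectors.

\begin{corollary}\label{cor}
Let Assumption~\ref{ass:hyp} hold, and let $Y\subset\R^p$ be compact and convex, with $Y\times\{0\}$ in the interior of $\X$. For every small $\varepsilon>0$ there are $\tau\le C\log(1/\varepsilon)$ and a smooth map $H$ on $[0,\tau]\times Y\times Y$ with the following property. For every sequence $(w_k)$ in $Y$,
\[
\xi(t)=H(t-k\tau,w_k,w_{k+1}),\qquad t\in[k\tau,(k+1)\tau],
\]
is a trajectory of \eqref{stack}. Its output is within $\varepsilon$ of $w_k$ at time $k\tau$, and within $\varepsilon$ of the segment $[w_k,w_{k+1}]$ until time $(k+1)\tau$.
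\end{corollary}
\begin{pf}
Join consecutive waypoints along segments, using one smooth time profile of integer duration that is constant near its ends. If the profile is slow enough, all these signals lie in one class $\Rf$ with $\X_0$ in the interior of $\X$, whatever rests are inserted. Apply Theorem~\ref{thm:main}, and insert rests of length $2M+2$ centered at the times $k\tau$. Every window used during $[k\tau,(k+1)\tau]$ then depends only on $w_k$ and $w_{k+1}$.
\end{pf}

\begin{remark}
This is an exact abstraction with $2p+1$ state variables, whatever the number and the dimensions of the agents. By contrast, a nonzero linear time-invariant behavior for $N$ linear single-output agents with distinct unstable zeros must contain all those zeros \cite{antsaklis,miller}, so its order is at least $N$.
\end{remark}

\section{Distributed Implementation}

We now bring the agents onto the common behavior. The functions in Theorem~\ref{thm:main}(c) are computed off line from the models of all agents. On line, only samples of $y_0$ are exchanged.

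\begin{theorem}\label{thm:dist}
Under Assumptions~\ref{ass:hyp}--\ref{ass:graph}, for every small $\varepsilon>0$ a distributed sampled-data protocol with finite memory achieves $(\varepsilon,T)$-coordination with $T\le C\log(1/\varepsilon)$. For all initial states and all $y_0\in\Rf$, after a finite time,
\[
y_1(t)=\dots=y_N(t)=y^*(t-T).
\]
Thereafter, a sufficiently small displacement of an agent's state at an integer time is removed within one time unit, with a transient at most proportional to the displacement.
\end{theorem}
\begin{pf}
{\bf Step 1}: We prepare two maneuvers for agent $i$. By Assumption~\ref{ass:ctrl} and (O1), its state space is a single orbit. This orbit contains the equilibrium $\xi_i^e$ given by the corresponding components of $\Sigma(0)$. Let $K_i$ be a closed ball, independent of $\varepsilon$, containing the unit neighborhood of all trajectories $(z_i^*,Jy^*)$. Lemma~\ref{lem:steer} applies to agent $i$ and $K_i$, with some exponent $\kappa_i$. In the proof of Theorem~\ref{thm:main}, take $n$ large enough for these $N$ applications as well. The input $y^{*(r)}$ has the form required by the lemma, since $\|\bar y^{(r)}+\nu_k\|_{C^1}\le l+1$.

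Next, by (O3), an open set $U$ is reachable from $\xi_i^e$ in time at most $1$. Any given state is reachable from a point of $U$, and the flow of the input used is a local diffeomorphism. So a whole neighborhood of that state is reachable from $\xi_i^e$ in bounded time. By compactness, and since the agent can wait at $\xi_i^e$, there is an integer $T_c\ge1$ such that every point of $K_i$ is reachable from $\xi_i^e$ in time exactly $T_c$, for every $i$.

{\bf Step 2}: At each integer time, every node forwards the time-stamped samples it has newly obtained. By Assumption~\ref{ass:graph}, the samples taken during $[0,k]$ reach all agents by time $k+N$. Set
\[
T=M+N+T_c,\qquad\xi_i^*(t)=(z_i^*,Jy^*)(t-T).
\]
At any integer time $k\ge T+M$, agent $i$ can compute $\xi_i^*$ on $[k,k+T_c]$. It needs no sample older than $T+M$.

{\bf Step 3}: At an integer time $k$ at which no maneuver is in progress, agent $i$ acts as follows.
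\begin{itemize}
\item If $k\ge T+M$ and its state is within $s^{2\kappa_i}$ of $\xi_i^*(k)$, it uses Lemma~\ref{lem:steer} along $\xi_i^*$ to reach $\xi_i^*(k+1)$ at time $k+1$.
\item Otherwise it steers to $\xi_i^e$, waits for an integer time $k'\ge T+M$, and then steers in time $T_c$ to $\xi_i^*(k'+T_c)$.
\end{itemize}
After the first maneuver, the state equals $\xi_i^*$ at an integer time. From then on the first rule applies with $\rho=0$, hence with $\nu=0$, and the agent stays on $\xi_i^*$. Theorem~\ref{thm:main} gives \eqref{goal} and the boundedness of states and inputs. The last assertion follows from $\|\nu\|_{C^1}\le s^{-\kappa_i}\rho$ and Gronwall's inequality.
\end{pf}

\begin{remark}
The graph is used only to deliver the samples within a known time. The same proof therefore covers switching graphs and communication delays, provided that such a bound exists and replaces $N$ in the definition of $T$.
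\end{remark}

For zero dynamics of the form considered in \cite{tang}, the hyperbolicity condition is exact.

\begin{theorem}\label{thm:iff}
Let $q_i=A_iz_i+f_i(x_i)$ with $f_i$ real analytic, and let Assumptions~\ref{ass:ctrl} and \ref{ass:graph} hold. The following are equivalent.
\begin{itemize}
\item[(i)] For every class $\Rf$ and every $\varepsilon>0$, $(\varepsilon,T)$-coordination is achievable for some $T$.
\item[(ii)] No $A_i$ has an eigenvalue on the imaginary axis.
\end{itemize}
\end{theorem}
\begin{pf}
By Remark~\ref{rem:hyp} and Theorem~\ref{thm:dist}, (ii) implies (i).

Conversely, suppose that $vA_i=\mathrm i\omega v$ for a nonzero complex row vector $v$ and a real $\omega$. Then $\zeta=vz_i$ satisfies $\dot\zeta=\mathrm i\omega\zeta+\varphi(x_i)$, where $\varphi=vf_i$. If $\omega\ne0$, we add a constant to $\zeta$ so that this equation holds with $\varphi(0)=0$. In this case $z_i\mapsto\zeta$ maps onto $\mathbb C$.

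In either case, steer the agent from a state with $x_i=0$ and $\zeta=0$ to one with $x_i=0$ and $\zeta\neq0$. If $\omega\ne0$, then hold $x_i=0$ until the total duration $\tau$ is a multiple of $2\pi/|\omega|$. Repeating the output periodically gives a signal $y_0$ with
\[
\gamma:=\int_0^\tau e^{-\mathrm i\omega t}\varphi(Jy_0(t))\,dt\ne0.
\]
This remains true after a slight mollification, and then $y_0$ belongs to some class $\Rf$.

Suppose \eqref{goal} holds with $\varepsilon$ small enough. Then the increment of $e^{-\mathrm i\omega(t-T)}\zeta(t)$ over $[T+k\tau,T+(k+1)\tau]$ is within $|\gamma|/2$ of $\gamma$ for all large $k$. So $z_i$ is unbounded, whatever $T$ is.
\end{pf}

\begin{remark}
For these agents under (ii), output accuracy requires no relation between the relative degrees of the leader and the followers. Signals with given amplitude and Lipschitz bounds are uniformly close to their causal mollifications, which lie in one class $\Rf$. The logarithmic bound on $T$ is not claimed in this case, because that class depends on the accuracy.
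\end{remark}

\section{Examples}

Take $p=r=1$ and consider the two agents
\begin{equation}\label{pair}
\text{Agent 1: }\begin{cases}\dot z_1=z_1+y_1\\ \dot y_1=u_1\end{cases}\qquad
\text{Agent 2: }\begin{cases}\dot z_2=z_2+y_2+\psi(y_2)\\ \dot y_2=u_2\end{cases}
\end{equation}
where $\psi$ is smooth and nondecreasing, with $\psi(0)=0$. Fix a smooth pulse $\phi:\R\to[0,2]$, supported in $[0,3]$ and equal to $2$ on $[1,2]$. Let $\Rf$ be the class with $\X_0=[0,2]$ and $l=\|\phi\|_{C^2}$.

Each agent alone is easy to control. Its zero dynamics are $\dot z=z+f(y)$ with $f'\ge1$, so it is feedback equivalent to a controllable linear system in the coordinates $(z,f(y))$. It can track the bounded trajectory
\[
z^*(t)=-\int_0^Te^{-\tau}f(y_0(t+\tau-T))\,d\tau,\qquad f(y^*(t))=f(y_0(t-T))-e^{-T}f(y_0(t)).
\]
The output error is at most $f(2)e^{-T}$, so the delay $\log(f(2)/\varepsilon)$ suffices. Assumptions~\ref{ass:hyp} and \ref{ass:ctrl} hold for every such $\psi$.

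\begin{theorem}\label{thm:lower}
If causal control laws achieve $(\varepsilon,T)$-coordination of \eqref{pair} with $0<\varepsilon<1/2$, then
\begin{equation}\label{lower}
e^{-T-2}\,\psi(3/2)\le\psi(\varepsilon)-\psi(-\varepsilon).
\end{equation}
In particular:
\begin{itemize}
\item[(a)] if $\psi(y)=\gamma y^m$ with $m$ odd, then $T\ge m\log(1/\varepsilon)-3$, however small $\gamma>0$ is;
\item[(b)] if $\psi$ vanishes on $(-\infty,1]$ and is positive on $(1,\infty)$, then no delay suffices.
\end{itemize}
\end{theorem}
\begin{pf}
Suppose that \eqref{lower} fails. Choose $\theta$ with
\[
\psi(\varepsilon)<\theta<\psi(-\varepsilon)+e^{-T-2}\psi(3/2).
\]
Fix the initial states, and put $\delta=z_1-z_2$ and $t_k=4k^2$. Construct $y_0$ recursively as a sum of pulses, including $\phi(\cdot-t_k)$ if and only if $\delta(t_k)\le\theta$. Causality makes this well defined, and $y_0\in\Rf$.

Since $\delta$ is bounded and $y_1-y_2\to0$,
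\[
\delta(t_k)=\int_0^\infty e^{-\tau}\psi(y_2(t_k+\tau))\,d\tau+o(1)\qquad\text{as }k\to\infty.
\]
The gaps between the $t_k$ tend to infinity, and $y_2$ is bounded. If pulse $k$ is omitted, \eqref{goal} therefore gives $\delta(t_k)\le\psi(\varepsilon)+o(1)$. If it is included and $k$ is large, then $y_2(t_k+\tau)\ge3/2$ for $\tau\in[T+1,T+2]$, and $y_2(t_k+\tau)\ge-\varepsilon-o(1)$ for all $\tau\ge0$. Hence
\[
\delta(t_k)\ge\psi(-\varepsilon)+e^{-T-2}\psi(3/2)-o(1).
\]
For large $k$, both cases contradict the rule defining $y_0$. This proves \eqref{lower}, and (a) and (b) follow by substitution.
\end{pf}

Part (a) shows that the order $\log(1/\varepsilon)$ in Theorem~\ref{thm:dist} is optimal, and that its constant is not controlled by the delays of the individual agents. Part (b) shows that the theorem is false for $C^\infty$ zero dynamics.

Finally, take $\psi(y)=(1-\cos y)/2$ in \eqref{pair}. This function is not monotone, but $f'\ge1/2$, so both agents are still controllable and Theorems~\ref{thm:main} and \ref{thm:dist} apply. Under a common output, the difference $\Delta=z_2-z_1$ satisfies
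\[
\dot\Delta=\Delta+(1-\cos y)/2.
\]
Every solution with $\Delta(0)>0$ diverges, so the stacked system is neither controllable nor stabilizable at the origin.

This pair also explains the added oscillation. Suppose a behavior with properties (a) and (c) of Theorem~\ref{thm:main} answered $y_0=0$ with $y^*=0$. Then $\Delta$ and $y^*$ would vanish at some time during every sufficiently long rest of the leader. From that time on, boundedness would force $y^*=0$, contradicting (b) for small $\varepsilon$ when the leader moves again. The common output therefore cannot settle at the leader's rest point.

\section{Conclusions}

Finitely many agents with analytic, uniformly hyperbolic zero dynamics always have an exact common behavior close to a delayed, bounded prescribed one. If they are individually controllable, they can reach it in finite time over any rooted digraph. The design uses the exact models of all agents, local state measurements and a common clock, and its constants are not explicit. It remains open to compute the behavior without collecting the models in one place, to treat agents without a vector relative degree, and to find the best constant in the delay.

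\begin{thebibliography}{99}\small
\bibitem{wieland} P. Wieland, R. Sepulchre, and F. Allg\"ower, ``An internal model principle is necessary and sufficient for linear output synchronization,'' \emph{Automatica}, vol. 47, 2011.
\bibitem{imc} A. Isidori, L. Marconi, and G. Casadei, ``Robust output synchronization of a network of heterogeneous nonlinear agents via nonlinear regulation theory,'' \emph{IEEE Trans. Autom. Control}, vol. 59, 2014.
\bibitem{li} Z. Li, X. Liu, W. Ren, and L. Xie, ``Distributed tracking control for linear multiagent systems with a leader of bounded unknown input,'' \emph{IEEE Trans. Autom. Control}, vol. 58, 2013.
\bibitem{aldana} R. Aldana-L\'opez, D. G\'omez-Guti\'errez, E. Usai, and H. Haimovich, ``Exact leader estimation: A new approach for distributed differentiation,'' \emph{Int. J. Robust Nonlinear Control}, 2025, arXiv:2502.09529.
\bibitem{tang} Y. Tang, ``Coordination of heterogeneous nonlinear multi-agent systems with prescribed behaviors,'' arXiv:1610.01553, 2016.
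\bibitem{dbi} M. D. Di Benedetto and A. Isidori, ``The matching of nonlinear models via dynamic state feedback,'' \emph{SIAM J. Control Optim.}, vol. 24, 1986.
\bibitem{girard} A. Girard and G. J. Pappas, ``Hierarchical control system design using approximate simulation,'' \emph{Automatica}, vol. 45, 2009.
\bibitem{niu} Z. Niu, A. Girard, and G. Scarciotti, ``Approximate simulation-based hierarchical control of nonlinear systems,'' arXiv:2604.20509, 2026.
\bibitem{antsaklis} P. J. Antsaklis, ``On finite and infinite zeros in the model matching problem,'' in \emph{Proc. IEEE Conf. Decision and Control}, 1986.
\bibitem{miller} D. E. Miller and E. J. Davison, ``On asymptotic model matching,'' \emph{Math. Control Signals Syst.}, vol. 6, 1993.
\bibitem{grizzle} J. W. Grizzle, M. D. Di Benedetto, and F. Lamnabhi-Lagarrigue, ``Necessary conditions for asymptotic tracking in nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 39, 1994.
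\bibitem{dcp} S. Devasia, D. Chen, and B. Paden, ``Nonlinear inversion-based output tracking,'' \emph{IEEE Trans. Autom. Control}, vol. 41, 1996.
\bibitem{zou} Q. Zou and S. Devasia, ``Precision preview-based stable-inversion for nonlinear nonminimum-phase systems: The VTOL example,'' \emph{Automatica}, vol. 43, 2007.
\bibitem{ghz} K. Graichen, V. Hagenmeyer, and M. Zeitz, ``A new approach to inversion-based feedforward control design for nonlinear systems,'' \emph{Automatica}, vol. 41, 2005.
\bibitem{cd} F. Colonius and W. Du, ``Hyperbolic control sets and chain control sets,'' \emph{J. Dyn. Control Syst.}, vol. 7, 2001.
\bibitem{coron} J.-M. Coron, ``Global asymptotic stabilization for controllable systems without drift,'' \emph{Math. Control Signals Syst.}, vol. 5, 1992.
\bibitem{sontag} E. D. Sontag, ``Universal nonsingular controls,'' \emph{Syst. Control Lett.}, vol. 19, 1992.
\bibitem{hp} M. Hairer and N. S. Pillai, ``Regularity of laws and ergodicity of hypoelliptic SDEs driven by rough paths,'' \emph{Ann. Probab.}, vol. 41, 2013.
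\bibitem{sj} H. J. Sussmann and V. Jurdjevic, ``Controllability of nonlinear systems,'' \emph{J. Differential Equations}, vol. 12, 1972.
\bibitem{jurdjevic} V. Jurdjevic, \emph{Geometric Control Theory}. Cambridge University Press, 1997.
\bibitem{coppel} W. A. Coppel, \emph{Dichotomies in Stability Theory}, Lecture Notes in Mathematics 629. Springer, 1978.
\end{thebibliography}

\end{document}
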